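# Necessary and Sufficient Learning Rate Conditions for Efficient Optimistic Q-Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Robbins–Monro conditions describe learning rates under which Q-learning converges. We find their counterpart for efficient exploration. Consider $K$ episodes with horizon $H$ and $X$ state-action pairs per step, where $\ln K$ is at most polynomial in $H$. We prove that some nonnegative, nonincreasing bonus gives regret $\mathrm{poly}(H)\sqrt{XK}$ if and only if, after polynomially many visits, the learning rate satisfies
$$\sum_{t<i\le (1+O(\ln H/H))t}\alpha_i\ge 1\qquad\text{and}\qquad\sum_{t<i\le 2t}\alpha_i^2\le \frac{\mathrm{poly}(H)}{t}.$$
The rate need not be smooth or monotone. Sufficiency rests on a bonus that makes the value estimates almost decreasing in time, and it extends to data-dependent step sizes. The usual Hoeffding bonus cannot replace this bonus. For every $\delta>0$, it incurs regret $K^{1-\delta}/\mathrm{poly}(H)$ over exponentially many episodes under a step decay schedule that is within a constant factor of the standard rate.

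## KEYWORDS

Reinforcement learning; Q-learning; learning rates; regret lower bounds

## 1 INTRODUCTION

Q-learning converges under mild conditions on its learning rate. If every state-action pair is visited infinitely often, it suffices that $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ [3, 12]. Guarantees of efficient exploration are much more specific. Jin et al. [4] obtained the first one with the rate $\alpha_t=(H+1)/(H+t)$. Later methods mostly retain this rate [8, 11, 15], average over stages of comparable length [16], or randomize these schemes [14].

Neustroev and de Weerdt [9] asked which parts of this design are responsible for efficiency. Their generalized optimistic Q-learning allows an arbitrary rate and arbitrary bonuses, and they give sufficient conditions for a regret bound. The bound contains a factor of order $\eta^H$, where $\eta$ bounds the total weight that one sample receives in all later estimates. For the standard rate $\eta=1+1/H$. If the step size is instead halved whenever the visit count doubles, then $\eta\approx2$ and the bound is exponential. This leaves open which rates are inefficient and which only escape the analysis.

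Our main result answers this question. A learning rate can be made efficient by an admissible bonus exactly when it satisfies local versions of the two Robbins–Monro conditions. Necessity follows from lower bounds that hold against every admissible bonus. Sufficiency uses the bonus for a second purpose besides optimism: if it falls fast enough, it prevents the estimates from rising appreciably. We also show that optimism alone is not enough. With a Hoeffding bonus and a step decay schedule, the effect of one lucky reward can be prolonged by a constant factor at each step of the horizon.

Learning rates have been studied extensively when the data come from a simulator or a fixed behavior policy. The rate $1/t$ is exponentially slow there [2, 13]. Li et al. [7] give sharp bounds for a band of rates, and Peng [10] gives a lower bound for all predictable step sizes that is caused by unvisited pairs. These results concern estimation error when the learner does not control exploration. To our knowledge, no necessary and sufficient condition was known for regret.

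Two ingredients of our upper bound have precedents. Bonuses of order $1/t$ appear in model-based learning [5, 6]; like Lee and Oh [6], we use a concentration bound that is linear in the variance. Decreasing estimates are a familiar tool [1, 15, 16], usually enforced by taking a minimum with the previous estimate. We leave the update rule unchanged and obtain approximate monotonicity from the bonus.

Section 3 states the characterization and the regret bounds behind it, and Section 4 proves them. Section 5 applies them to particular rates and gives the counterexample for the Hoeffding bonus.

## 2 BACKGROUND

### 2.1 Episodic Markov Decision Processes

We consider undiscounted Markov decision processes (MDPs) with $H$ steps and at most $X$ state-action pairs $x=(s,a)$ per step. Rewards are random, lie in $[0,1]$, and have means $r_h(x)$. We write $[\mathcal P_hf](x)$ for the expectation of $f$ at the next state. The values of a policy $\pi$ are $V_h^\pi$, and the optimal values are $V_h^\star$ and $Q_h^\star$. All are at most $V_h^+\triangleq H-h+1$.

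In episode $k\le K$ the agent starts at $s_1^k$, follows a policy $\pi_k$, and visits pairs $x_h^k=(s_h^k,a_h^k)$. As in [4, 9], the initial states are arbitrary. Our upper bounds allow them to be chosen adaptively, while our lower bounds fix them in advance. The expected regret is
$$R\triangleq\mathbb E\sum_{k=1}^K[V_1^\star-V_1^{\pi_k}](s_1^k)=\mathbb E\sum_{k,h}\big(V_h^\star(s_h^k)-Q_h^\star(x_h^k)\big).\tag{1}$$
The terms of the last sum are the *gaps* of the actions played. They are nonnegative, so additional episodes never reduce $R$. We put $\iota\triangleq\ln(2H^2XK^2)$.

### 2.2 Optimistic Q-Learning

A *learning rate* is a sequence $\alpha_t\in[0,1]$ with $\alpha_1=1$. Suppose that a pair $x$ has been visited $t$ times at step $h$. Its *index* is $\bar Q_h(x)\triangleq Q_h(x)+\vartheta_h(t)$ if $t\ge1$, and an initial value $q_h$ if $t=0$. The estimated values are
$$\bar V_h(s)\triangleq\min\{V_h^+,\max_a\bar Q_h(s,a)\},\qquad \bar V_{H+1}\triangleq0.$$
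The agent plays an action of largest index, breaking ties by a fixed order. At the $t$-th visit to $x$ it observes a reward $r$ and a next state $s'$, and sets
$$Q_h(x)\leftarrow(1-\alpha_t)Q_h(x)+\alpha_t\big(r+\bar V_{h+1}(s')\big).$$
A superscript $k$ denotes a table at the start of episode $k$.

A *design* $(q,\vartheta)$ is *admissible* if $q_h\ge V_h^+$ and each bonus $\vartheta_h$ is nonnegative and nonincreasing. This is the greedy algorithm of [9] under Conditions 1, 5 and 6 of that paper, with $\vartheta_h$ its total cumulative bonus.

Define
$$\rho(s,t)\triangleq\prod_{j=s+1}^t(1-\alpha_j),\qquad\alpha_t^i\triangleq\alpha_i\rho(i,t).$$
After $t$ visits, $Q_h(x)$ is the average of the observed targets $r+\bar V_{h+1}(s')$ with weights $\alpha_t^i$. Since $\alpha_t^i=\rho(i,t)-\rho(i-1,t)$,
$$\sum_{i=1}^s\alpha_t^i=\rho(s,t)\qquad(1\le s\le t).\tag{2}$$
We use three summaries of these weights:
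$$\ell(s)\triangleq\sum_{t=s}^K\rho(s,t),\qquad\zeta^2(t)\triangleq\sum_{i=1}^t(\alpha_t^i)^2,\qquad\nu_t\triangleq\sum_{i=1}^t\alpha_i^2\rho(i,t).$$
The first is the *lifetime* of the $s$-th estimate. The other two measure noise. Note that $\zeta^2(t)\ge1/t$ and $\nu_t=(1-\alpha_t)\nu_{t-1}+\alpha_t^2$.

## 3 EFFICIENT LEARNING RATES

### 3.1 Conditions on the Learning Rate

For a given learning rate, let $R^\star(H,X,K)$ be the infimum over admissible designs of the worst-case expected regret. The design may depend on $H$, $X$ and $K$. In this subsection the learning rate depends on $H$ only, as the rates of [4, 9] do.

**Definition 3.1.** A learning rate is *efficient* if for every $p\ge1$ there is a $C$ such that $R^\star(H,X,K)\le H^C\sqrt{XK}$ for all $H\ge C$, all $X$, and all $K\le\exp(H^p)$.

The range of $K$ lets us absorb logarithmic factors into powers of $H$. In particular, a bound $(H\iota)^{O(1)}\sqrt{XK}$ implies efficiency.

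The first condition asks that old targets be forgotten soon enough. The second asks that enough targets be averaged.

**Condition 1.** $\displaystyle\sum_{t<i\le(1+C\ln H/H)t}\alpha_i\ge1.$

**Condition 2.** $\displaystyle\sum_{t<i\le2t}\alpha_i^2\le H^C/t.$

**Theorem 3.2.** *A learning rate is efficient if and only if for every $p\ge1$ there is a $C$ such that Conditions 1 and 2 hold for all $H\ge C$ and all integers $t\in[H^C,\exp(H^p)]$.*

### 3.2 The Regret Bounds

Theorem 3.2 follows from three bounds that do not require $K\le\exp(H^p)$. The first also allows *predictable* step sizes. These may differ between pairs and depend on everything observed before the current reward and transition. For such step sizes, $\ell$ and $\nu$ are computed over the visits that occur.

**Theorem 3.3.** *Suppose that there are constants $\lambda\ge0$ and $\ell_0\ge1$, and a deterministic function $\Gamma\ge0$, such that the step sizes of every pair always satisfy*
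$$\ell(t)\le\lambda t+\ell_0,\qquad\Gamma(t)\ge\nu_t,\qquad\Gamma(t-1)-\Gamma(t)\ge\alpha_t^2+\alpha_t\nu_{t-1},\tag{3}$$
*the last for $t\ge2$. Put*
$$\Sigma\triangleq\sum_{t=1}^K\Gamma(t),\qquad\varepsilon\triangleq\sqrt{HX\Sigma\iota/K},\qquad\kappa\triangleq\frac{H^2\iota}{8\varepsilon}.$$
*Then the design $q_h=V_h^+$, $\vartheta_h(t)=\vartheta(t)\triangleq\varepsilon+\kappa\Gamma(t)$ has*
$$R=O\Big((1+\lambda)^H\big(\sqrt{H^5\Sigma XK\iota}+H^2\ell_0X\big)\Big).$$

For every deterministic rate, the function
$$\Gamma(t)\triangleq\nu_t+2\sum_{i=t+1}^K\alpha_i^2\tag{4}$$
satisfies the last two inequalities of (3) and gives an admissible design. Exchanging the order of summation shows that
$$\Sigma\le\sum_{t=1}^K(\ell(t)+2t)\alpha_t^2.\tag{5}$$

For comparison, the parameter $\eta$ of [9] must satisfy $\alpha_t\ell(t)\le\eta$ for every $t$. By (2),
$$\sum_{i\le t}\alpha_i\ell(i)=t-1+\ell(t).$$
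Thus Theorem 3.3 replaces the maximum of the numbers $\alpha_i\ell(i)$ by their running average. One may always take $1+\lambda=\eta$, but for irregular rates $(1+\lambda)^H$ can be exponentially smaller than $\eta^H$.

The next two bounds show that no admissible bonus compensates for too much noise or for a period of slow forgetting.

**Theorem 3.4.** *If $H\ge2$, $X$ is even and $K=Xt$, then $R^\star(H,X,K)\ge K\zeta(t)/171$.*

**Theorem 3.5.** *Let $d\ge1$, $D\ge2$ and $m$ be integers with $H\ge16dD+3$ and $m\ge44^dH^3$. Suppose that*
$$\sum_{m<i\le(1+5/D)m}\alpha_i\le\tfrac12.\tag{6}$$
*Then for some $X\le2(44D)^d$ and $K=2mX$,*
$$R^\star(H,X,K)\ge\frac{2^d}{500D}\sqrt{XK}.$$

## 4 PROOF OF THEOREM 3.2

We prove the upper bound, then the two lower bounds, and finally combine them.

### 4.1 Properties of the Bonus

Work in the setting of Theorem 3.3. Fix a pair $x$ at step $h$, visited in episodes $k_1<k_2<\cdots$. Its $i$-th target has conditional mean
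$$y_i\triangleq r_h(x)+[\mathcal P_h\bar V_{h+1}^{k_i}](x).$$
Write that target as $y_i+e_i$. The index after $t\ge1$ visits is then $Y_t+\xi_t+\vartheta(t)$, where
$$Y_t\triangleq\sum_{i\le t}\alpha_t^iy_i,\qquad\xi_t\triangleq\sum_{i\le t}\alpha_t^ie_i.$$

**Lemma 4.1.** *With probability at least $1-1/(HK)$, for all steps, all pairs, and all counts $1\le s\le t$ that occur,*
$$|\xi_t|\le\vartheta(t)\qquad\text{and}\qquad\xi_t+\vartheta(t)\le\xi_s+\vartheta(s)+2\varepsilon.$$

*Proof.* Targets lie in $[0,H]$. Fix $s\ge0$ and a sign, and put $u_i\triangleq\pm\alpha_ie_i-\kappa\alpha_i^2$. By Hoeffding's lemma, $\exp\big(\frac\iota\varepsilon\sum_{s<i\le t}u_i\big)$ is a supermartingale. By Ville's inequality, it exceeds $e^\iota$ at some time with probability at most $e^{-\iota}$. There are at most $2HXK$ choices of sign, step, pair and $s$. Hence, with the stated probability, all the sums $\sum_{s<i\le t}u_i$ are at most $\varepsilon$.

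The weights $\rho(i,t)$ lie in $[0,1]$ and are nondecreasing in $i$. On $s<i\le t$ they are therefore a nonnegative combination of indicators of final segments, with coefficients summing to at most one. It follows that $\sum_{s<i\le t}\rho(i,t)u_i\le\varepsilon$. Writing $\rho=\rho(s,t)$ and $\xi_0=\nu_0=0$, this says
$$|\xi_t-\rho\xi_s|\le\varepsilon+\kappa(\nu_t-\rho\nu_s).$$
The case $s=0$ gives $|\xi_t|\le\varepsilon+\kappa\nu_t\le\vartheta(t)$. For $s\ge1$,
$$\begin{aligned}\xi_t-\xi_s&=(\xi_t-\rho\xi_s)-(1-\rho)\xi_s\\&\le2\varepsilon+\kappa\big(\nu_s-\nu_t+2(\nu_t-\rho\nu_s)\big)\\&\le2\varepsilon+\kappa\Big(\nu_s-\nu_t+2\sum_{s<i\le t}\alpha_i^2\Big).\end{aligned}$$
The last bracket equals $\sum_{s<i\le t}(\alpha_i^2+\alpha_i\nu_{i-1})$, which is at most $\Gamma(s)-\Gamma(t)$ by (3). □

**Lemma 4.2.** *On the event of Lemma 4.1, for all $h$ and $k\le k'$, we have pointwise*
$$V_h^\star\le\bar V_h^{k'}\le\bar V_h^k+2(H-h+1)\varepsilon.$$

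*Proof.* We use backward induction from $h=H+1$. The induction hypothesis gives $y_i\ge Q_h^\star(x)$. As $\xi_t+\vartheta(t)\ge0$, every index is at least $Q_h^\star(x)$. This proves the first inequality.

The hypothesis also gives $y_j\le y_i+2(H-h)\varepsilon$ for $i\le j$. Averaging over $i\le s$ yields $y_j\le Y_s+2(H-h)\varepsilon$ for $j>s$. Therefore $Y_t\le Y_s+2(H-h)\varepsilon$ for $t\ge s\ge1$. By Lemma 4.1, the index of a visited pair never rises by more than $2(H-h+1)\varepsilon$ above an earlier value. The index of an unvisited pair is already $V_h^+$. Truncating at $V_h^+$ and maximizing over actions proves the second inequality. □

### 4.2 Upper Bound on the Total Regret

As in [4], we bound the regret at step $h$ by that at step $h+1$. Lemma 4.2 lets us do this through a summation by parts.

*Proof of Theorem 3.3.* Put
$$\psi_h^k\triangleq[\bar V_h^k-V_h^{\pi_k}](s_h^k),\qquad\phi_h^k\triangleq[\mathcal P_h(\bar V_{h+1}^k-V_{h+1}^{\pi_k})](x_h^k).$$
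Then $\mathbb E\phi_h^k=\mathbb E\psi_{h+1}^k$. Work on the event of Lemma 4.1, and fix a pair $x$ with $T\ge1$ visits in total. Its first visit contributes at most $H$ to $\sum_k(\psi_h^k-\phi_h^k)$. Its visit $t+1$ contributes at most $2\vartheta(t)+Y_t-y_{t+1}$.

Define the nonincreasing sequence $z_i\triangleq\min_{j\le i}y_j-Q_h^\star(x)$. By Lemma 4.2,
$$0\le z_i\le y_i-Q_h^\star(x)\le z_i+2(H-1)\varepsilon.$$
Using (2), we obtain
$$Y_t-y_{t+1}-2(H-1)\varepsilon\le\sum_{i\le t}\alpha_t^i(z_i-z_{t+1})=\sum_{s\le t}\rho(s,t)(z_s-z_{s+1}).$$
All the differences $z_s-z_{s+1}$ are nonnegative. The sum of the right side over $t<T$ is thus at most
$$\sum_{s<T}(\lambda s+\ell_0)(z_s-z_{s+1})\le\lambda\sum_{s\le T}z_s+\ell_0H.$$
Moreover, $z_s\le y_s-Q_h^\star(x)\le\phi_h^{k_s}$. Summing over pairs gives
$$\sum_k\psi_h^k\le(1+\lambda)\sum_k\phi_h^k+Z,\qquad Z\triangleq2HK\varepsilon+2\kappa X\Sigma+HX(1+\ell_0).$$

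Outside the event, the left side exceeds the right by at most $(2+\lambda)HK$. Hence $\Psi_h\triangleq\mathbb E\sum_k\psi_h^k$ satisfies
$$\Psi_h\le(1+\lambda)(\Psi_{h+1}+2)+Z,\qquad\Psi_{H+1}=0.$$
By optimism, $R\le1+\Psi_1\le1+H(1+\lambda)^H(Z+2)$. Substituting $\varepsilon$ and $\kappa$ completes the proof. □

### 4.3 Lower Bounds on the Total Regret

Fix any admissible design. We first show that its bonus must cover the noise.

**Lemma 4.3.** *If $2t\le K$ and $\vartheta_H(t)<\zeta(t)/8$, then $R\ge K\zeta(t)/171$ on an MDP with at most two pairs per step.*

*Proof.* Let the only choice occur at step $H$. One action has Bernoulli$(1/2)$ rewards. The other pays $1/2-\zeta(t)/8$, and its index is never below that number.

Sample the rewards of the first action in advance. Their centered weighted average $\xi$ after $t$ plays is symmetric, with $\mathbb E\xi^2=\zeta^2(t)/4$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. The Paley–Zygmund inequality applied to $\xi^2$ gives $\mathbb P(\xi\le-\zeta(t)/4)\ge3/32$. On this event the first action is played at most $t$ times. Thus $R\ge\frac3{32}\cdot\frac K2\cdot\frac{\zeta(t)}8$. □

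Next we convert overestimation into regret. Call $\bar V_h(s)-V_h^\star(s)$ the *surplus* of a state. A *full path* is a chain of single-action states that pay 1 until the episode ends. Its estimated values always equal $V_h^+$. An *access path* is a chain of single-action states from step 1 to a prescribed state or distribution of states.

For $0<a\le u\le1$, a *$(u,a)$-fork* is a state at a step $h<H$ with two actions:

- The *bad* action wins ties, pays 1, and leads to a possibly random state of optimal value $V_{h+1}^+-u$.
- The *good* action pays $1-u+a/2$ and enters a full path.

The gap of the bad action is $a/2$.

**Lemma 4.4.** *Suppose that each of the first $T$ plays of the bad action, if it occurs, meets a surplus of at least $a$. Then the bad action is played at least $T$ times in the first $2T$ visits to the fork.*

*Proof.* The bad action is played first. Let $t$ and $t'$ be the counts of the bad and good actions. If $1\le t\le T$ and $t'\ge t$, the bad index is at least $V_h^+-u+a+\vartheta_h(t)$. This exceeds the good index $V_h^+-u+a/2+\vartheta_h(t')$. Hence $t'\le t$ as long as $t\le T$. □

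*Proof of Theorem 3.4.* We use $X/2$ disjoint copies of an MDP with two pairs per step, each for $2t$ episodes. Put $u=\zeta(t)/8$. If $\vartheta_H(t)<u$, use the MDP of Lemma 4.3.

Otherwise, use a $(u,u)$-fork at step $H-1$ whose bad action leads to a state paying $1-u$. That state has surplus $u$ at all counts up to $t$. By Lemma 4.4, each copy has regret at least $t\zeta(t)/16$. □

The idea for Theorem 3.5 is as follows. A state that has met a surplus in its first $m$ visits retains half of it for about $m/D$ further visits. An episode passes through a state at every step, so the same episodes can prepare many such states. We then reuse the further visits in the same way.

*Proof of Theorem 3.5.* **The MDP.** Let $J=16dD$. A *word* is a binary string $v$ of length $|v|\le J$ whose number of ones $\|v\|$ is at most $d$. For each word, place a group $G_v$ of $D^{d-\|v\|}$ states at step $H-1-|v|$. The groups with $|v|=J$ contain $W=D^d\Omega$ states in total, where
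$$16^d\le\Omega\triangleq\sum_{i\le d}\binom JiD^{-i}\le(16e)^d\le44^d.$$
The groups at any other step contain at most $W$ states. Place a *pool* of $W$ states at step $H$, and set
$$X=2W,\qquad K=4mW,\qquad t_*=\lceil4m/\Omega\rceil,\qquad u=\frac1{8\sqrt{t_*}}\ge\frac{4^d}{18\sqrt m}.$$
If $\vartheta_H(t_*)<u$, then Lemma 4.3 and $\zeta(t_*)\ge8u$ give $R\ge8Ku/171$, which is stronger than the claim. So assume $\vartheta_H(t_*)\ge u$.

All these states have one action. Pool states pay $1-u$, and group states pay 1. States of $G_{v0}$ and $G_{v1}$ move uniformly into $G_v$, and states of $G_\emptyset$ move uniformly into the pool. Every such state at step $h$ has optimal value $V_h^+-u$.

Give each group with $|v|=J$ an access path that enters it uniformly. Add a $(u,2^{-d-1}u)$-fork, with its own access path, whose bad action moves uniformly into the union of these groups. There are at most $X$ pairs per step.

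**The episodes.** Let $m'=\lceil(1+1/D)m\rceil$. For $|v|=J$, *block $v$* consists of $m'|G_v|$ episodes on the access path of $G_v$. For a shorter word, block $v$ means the block obtained by padding $v$ with zeros.

Run the blocks in increasing order of the position of their last one, beginning with the zero word. Then block $v$ is the first to visit $G_v$, and block $v1$, if it exists, is the second. After all blocks, visit the fork $2T$ times, where $T=\lfloor m'W/D\rfloor\ge mW/D$. This uses $m'W+2T\le K$ episodes.

Consider the event that:

1. each state of $G_v$ is visited at least $m$ times in block $v$;
2. each state of $G_v$ is visited at most $(1+5/D)m$ times in blocks $v$ and $v1$ together, where for $|v|=J$ the first $T$ plays of the bad action replace block $v1$;
3. each pool state is visited at most $t_*$ times in block $\emptyset$.

Sample the transitions of the bad action in advance. Each count above is then a sum of independent indicators. The respective means are $m'$, at most $(1+4/D)m$, and $m'/\Omega\le t_*/2$. By Chernoff bounds, each requirement fails with probability at most
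$$\max\{e^{-m/(7D^2)},e^{-m/(3\Omega)}\}\le e^{-2H}.$$
There are at most $3HW\le e^H$ requirements, so the event has probability at least $1/2$. Assume that it occurs.

**The surplus.** All surpluses in the groups and the pool lie in $[0,u]$. An unvisited state has surplus $u$. After $t\ge1$ visits, the surplus of a group state is at least the average, with weights $\alpha_t^i$, of the surpluses it has met.

We claim that every transition out of $G_v$ in block $v$ meets a surplus of at least $2^{-\|v\|}u$. For $v=\emptyset$, this follows from item 3 and $\vartheta_H(t_*)\ge u$.

Suppose the claim holds for $v$. Since block $v$ is the first to visit $G_v$, all states of $G_v$ have surplus at least $2^{-\|v\|}u$ throughout that block. This is the claim for $v0$. During block $v1$, each state of $G_v$ has a count $t\in[m,(1+5/D)m]$. By (2) and (6), its first $m$ targets retain weight
$$\rho(m,t)\ge1-\sum_{m<i\le t}\alpha_i\ge\tfrac12.$$
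This is the claim for $v1$.

For $|v|=J$, the same argument shows that the first $T$ plays of the bad action meet surplus at least $2^{-d-1}u$. Lemma 4.4 and (1) now give
$$R\ge\frac12\,T\,2^{-d-2}u\ge\frac{2^dW\sqrt m}{144D}\ge\frac{2^d}{500D}\sqrt{XK}.\qquad\square$$

### 4.4 The Equivalence

*Proof of Theorem 3.2.* **Sufficiency.** Since $R\le HK$, we may assume $X\le K$. Put $t_0=\lceil H^C\rceil$ and $\mu=C\ln H/H$, and take $H$ so large that $\mu\le1$.

For $t_0\le s\le K$, define $s_0=s$ and $s_{j+1}=\lfloor(1+\mu)s_j\rfloor$. Condition 1 gives $\rho(s,t)\le e^{-j}$ for $s_j\le t\le K$. Therefore
$$\ell(s)\le\mu s\sum_{j\ge0}\Big(\frac{1+\mu}e\Big)^j\le4\mu s.$$
It follows that $\ell(s)\le4\mu s+5t_0$ for every $s\le K$. Use the function (4). By (5) and Condition 2 on dyadic intervals,
$$\Sigma\le11t_0^2+22H^C(1+\log_2K).$$
As $(1+4\mu)^H\le H^{4C}$, Theorem 3.3 proves efficiency.

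**Necessity.** Fix $p$, let $C_0$ be the constant of Definition 3.1 for $p+1$, and let $H$ be large. Theorem 3.4 with $X=2$ gives $\zeta^2(t)\le G/t$ for $t\le2\exp(H^p)$, where $G=171^2H^{2C_0}$. Also,
$$\zeta^2(i)=(1-\alpha_i)^2\zeta^2(i-1)+\alpha_i^2\ge\zeta^2(i-1)+\tfrac12\alpha_i^2-2\zeta^4(i-1).$$
Summing over $t<i\le2t$ gives $\sum_{t<i\le2t}\alpha_i^2\le(G+4G^2)/t$. This is Condition 2.

Next take $d=\lceil(C_0+2)\log_2H\rceil$ and $D=\lfloor(H-3)/(16d)\rfloor$, so that $2^d/(500D)>H^{C_0}$. For $44^dH^3\le m\le4\exp(H^p)$, the number of episodes in Theorem 3.5 is at most $\exp(H^{p+1})$. Hence (6) fails for every such $m$. Applying this at $m=t$ and $m=\lfloor(1+5/D)t\rfloor$ gives
$$\sum_{t<i\le(1+5/D)^2t}\alpha_i\ge1.$$
Since $44^d=H^{O(1)}$ and $1/D=O(\ln H/H)$, this is Condition 1. □

## 5 CHOOSING THE RATE AND THE BONUS

### 5.1 Particular Learning Rates

By Theorem 3.2, the rate $(c+1)/(c+t)$ is efficient exactly when $c=\Omega(H/\ln H)$ and $c\le H^{O(1)}$. The standard rate remains efficient if it is rounded to powers of two, or if every second update is skipped.

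For a nonincreasing rate, induction gives $\zeta^2(t)\ge\alpha_t/2$. The UCB-H$^+$ rate of [9] is of order $t^{-\omega}$, so Theorem 3.4 gives regret $\Omega(K^{1-\omega/2}X^{\omega/2})$ for every admissible bonus. The exponents of $K$ and $X$ in Theorem 5.7 of [9] are therefore exact.

Step sizes may also be chosen from the data by any rule, provided that they are clipped to a band.

**Corollary 5.1.** *Suppose that the step sizes are predictable and satisfy $\frac{H+1}{H+t}\le\alpha_t\le\min\{1,G/t\}$ for some $G\ge H+1$. Then the design of Theorem 3.3 with $\Gamma(t)=3G^2/t$ has $R=O(G\iota\sqrt{H^5XK})$.*

*Proof.* The standard rate satisfies $\sum_{t\ge s}\alpha_t^s=1+1/H$ [4, Lemma 4.1], so its lifetimes are at most $1+s/H$. Larger steps only shorten lifetimes.

Next, $\nu_t\le2G/t$ by induction, because $\alpha_t\ge2/(t+1)$ implies
$$(1-\alpha_t)\frac{2G}{t-1}+\alpha_t\frac Gt\le\frac{2G}t.$$
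Thus $\alpha_t^2+\alpha_t\nu_{t-1}\le3G^2/(t(t-1))$. So (3) holds with $\lambda=1/H$ and $\ell_0=1$, and $\Sigma=O(G^2\iota)$. Theorem 3.3 gives the claim for $X\le K$, and otherwise $R\le HK$ suffices. □

### 5.2 Failure of the Hoeffding Bonus

For an integer $M\ge2$, define *step decay* by $\alpha_1=1$ and $\alpha_t=M^{-j}$ for $t\ge2$, where $j\ge1$ is the least integer with $t\le HM^j$. This rate is nonincreasing and within a factor $2M$ of $(H+1)/(H+t)$. For fixed $M$ it is efficient by Theorem 3.2.

**Theorem 5.2.** *Let $M\ge2^{14}$, $H\ge M^2$ and $1\le B\le H/M^2$. Use step decay, admissible initial values, and the bonus $\vartheta_h(t)=B(H-h+1)/\sqrt t$. For each $K=H^3M^{J+1}$ with $0\le J\le H-2$, there are an MDP with $X\le H+3$ and a fixed sequence of initial states for which*
$$R\ge\frac{K^{1-4/\log_2M}}{174H^6}.$$

The Hoeffding choice is $B\asymp\sqrt{H\iota}$. It is covered up to $K=e^{cH}$, for some $c>0$ depending on $M$.

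*Proof.* **Parameters.** Write $\theta_j(t)=B(j+1)/\sqrt t$ for the bonus at step $H-j$. Let $w_0$ be the power of $M$ in $[H,MH)$, and set
$$w_j=w_0M^j,\qquad m_j=Hw_j,\qquad n_j=m_j-w_j,\qquad N_j=2m_{j+1},$$
$$a_j=\frac{16^{-j}}{32w_0},\qquad g_j=\frac{2\theta_j(m_j)}H.$$
The step size drops from $1/w_j$ to $1/w_{j+1}$ after count $m_j$. At counts of at least $m_j/2$, both $\theta_{j-1}$ and $\theta_j$ fall by at most $g_j/w_j$ per count. Since $g_0w_0\le2M^{-3/2}$ and $g_j=(j+1)M^{-j/2}g_0$,
$$g_0\le\frac{a_0}{2M},\qquad g_{j+1}\le\frac{a_j}{48M}.\tag{7}$$

**The MDP.** For $0\le j\le J$, place a state $s_j$ with two actions at step $H-j$. The action *exit* pays $r_j$, chosen below, and enters a full path if $j\ge1$. The action *continue* pays 1 and moves to $s_{j-1}$ if $j\ge1$. At $s_0$ it pays a Bernoulli$(1/m_1)$ reward.

We subtract $j$ from all values at step $H-j$. Values are then truncated at 1, and the index of exit is $r_j+\theta_j(t)$. For now, assume that the Bernoulli rewards follow the *reference sequence*, which is 1 at play $n_0+1$ and 0 otherwise. The run is then deterministic.

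**The episodes.** Each $s_j$ has an access path, and visits through it are called *direct*. For $j<J$, the following visit numbers of $s_j$ are to be direct:
$$1,\dots,N_j+n_j-n_{j+1}\qquad\text{and}\qquad N_j+n_j+1,\dots,N_j+m_j.$$
For $s_J$, the first $N_J+m_J$ visits are to be direct. In each episode, use the access path of the smallest $j$ whose next visit is to be direct. Stop when there is no such $j$. Thus every other visit to $s_j$, for $j<J$, comes from $s_{j+1}$.

**The invariant.** Let $c_j(t)$ be the index of continue at $s_j$ after $t$ plays, and put $L_j=c_j(n_j)$. We prove by induction that:

- (a) $c_j$ is nonincreasing on $[1,n_j]$;
- (b) $c_j\ge L_j$ on $[n_j,m_j]$;
- (c) $c_j\ge L_j+a_j$ on $[m_j,m_j+w_{j+1}]$;
- (d) $\theta_j(n_j)\le L_j-L_{j-1}\le\theta_j(n_j)+2g_j$, where $L_{-1}=0$.

Summing (d) gives $L_j\le3\theta_0(m_0)\le3/M^2$, and so $L_j+a_j<1$.

For $j=0$, we have $c_0=\theta_0$ up to count $n_0$. On $(n_0,m_0+w_1]$, the single reward has weight at least $1/(16w_0)=2a_0$. The bonus has fallen by at most $(M+1)g_0\le a_0$. This proves the base case.

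Given the invariant for $j$, choose $r_j$ so that
$$r_j+\theta_j(N_j)<L_j<r_j+\theta_j(N_j-1).\tag{8}$$
By (d), $0\le r_j<L_j$. By (a) and (8), continue cannot pass count $n_j$ before exit reaches $N_j$, and conversely. After $N_j+n_j$ visits the two counts are therefore exactly $n_j$ and $N_j$. Up to that time the value of $s_j$ is nonincreasing. By (b) and (c), continue is then played without interruption until its count exceeds $m_j+w_{j+1}$.

Write $n,m,w,g$ for $n_{j+1},m_{j+1},w_{j+1},g_{j+1}$. Let $y_i$ be the $i$-th target of continue at $s_{j+1}$. Then $y_1\ge\dots\ge y_n$, and
$$\begin{aligned}L_j\le y_i&\le L_j+(n-i+2)g/w&&(i\le n),\\y_i&\ge L_j+a_j&&(n<i\le m),\\y_i&\ge L_j-Mg&&(m<i\le m+Mw).\end{aligned}$$
For the first upper bound, exit has been played at least $N_j-(n-i+1)$ times, and the value is at most the index that exit had just before its last play. The second line follows from (c), since the intervening visits were direct. The third uses (8) and the index of exit, whose count is below $N_j+Mw$.

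Put $Y_t=\sum_{i\le t}\alpha_t^iy_i$, so that $c_{j+1}=Y+\theta_{j+1}$. Property (a) follows from the monotonicity of the first $n$ targets. All step sizes up to $n$ are at least $1/w$, so (2) gives $\sum_i\alpha_n^i(n-i+1)\le w$. Hence $L_j\le Y_n\le L_j+2g$, which is (d).

For $n<t\le m$, by (7),
$$Y_t-Y_n\ge(a_j-2g)\frac{t-n}{2w}\ge\frac{g(t-n)}w.$$
This covers the fall of the bonus and proves (b).

Finally, $Y_m\ge L_j+a_j/2$, and $\rho(m,t)\ge1/4$ for $m\le t\le m+Mw$. For these $t$ we get $Y_t\ge L_j+a_j/8-Mg$. Therefore
$$c_{j+1}(t)-L_{j+1}\ge a_j/8-(2M+3)g\ge a_j/16,$$
which is (c).

**The regret.** The optimal value of $s_J$ is $\max\{1/m_1,r_0,\dots,r_J\}\le L_J$. When the schedule stops, all prescribed direct visits have occurred. By (c), the next $w_{J+1}$ visits to $s_J$ meet surplus at least $a_J$. Attach a fork with $a=a_J$ whose bad action leads to $s_J$, and visit it $2w_{J+1}$ times. By Lemma 4.4, the gaps incurred sum to at least $w_{J+1}a_J/2$. The total number of episodes is at most $4m_{J+1}\le K$.

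It remains to account for the reference sequence. Since $m_1\le H^3$, on that sequence
$$c_0(m_1)\le e^{-H/2}+\theta_0(m_1)\le2\theta_0(m_1)<(\sqrt M-1)\theta_0(m_1)<r_0.$$
So at most $m_1$ Bernoulli rewards are ever observed. Fix the initial states of the reference run in advance. The actual run coincides with it whenever the first $m_1$ rewards agree, which has probability at least $1/(em_1)\ge1/(eH^3)$. By (1),
$$R\ge\frac{M^{J+1}16^{-J}}{64eH^3}\ge\frac{K^{1-4/\log_2M}}{174H^6}.\qquad\square$$

## 6 CONCLUSIONS

We characterized the learning rates under which optimistic Q-learning can be efficient. An estimate must be renewed within an $O(\ln H/H)$ fraction of its visit count, and it must still average an inverse polynomial fraction of its samples. No further regularity is needed if the bonus keeps the estimates almost decreasing. With a Hoeffding bonus, a change of the rate by a constant factor can destroy efficiency.

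The results have several limits. They do not determine the best polynomial in $H$, and for the standard rate the analysis of [4] is sharper. Necessity is proved for greedy action selection and nonnegative, nonincreasing count-based bonuses, and the proof of Condition 1 uses quasi-polynomially many states. Theorems 3.5 and 5.2 both use varying initial states, and the constant $M$ in the latter is large. The exact criterion for a fixed initial state, and its analogue for infinite horizons, remain open.
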